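# Local Spectral Clustering in High Dimension: The Sample Complexity of Clusters That Survive Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for Personalized PageRank (PPR) on neighborhood graphs need a sample that fills the cluster at a fine scale, and hence has size at least exponential in the dimension $d$. We show that far fewer points can suffice on a doubly stochastic Gaussian kernel graph. Consider a mixture of 1-subgaussian components on $\mathbb R^d$ with a designated target component. Assume that the number of components, the diameter, and the target's inverse weight and Poincaré constant are polynomial in $d$. Assume also that, after Gaussian noise of variance $h^2\ge d^{-2}$ is added to each coordinate, some classifier recognizes the target with sufficiently small inverse polynomial error. Then PPR recovers all but a vanishing fraction of the target from one seed and $n$ unlabeled points, with
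$$\log n=O\big(d\log(1+h^{-4})+\log d\big).$$
No convexity, low intrinsic dimension or parametric form is needed. For $1/d\le h\le c(d/\log d)^{1/4}$ we prove a matching lower bound for all estimators. Thus PPR is minimax optimal over such clusters, up to a constant factor in $\log n$, from polynomial to superexponential sample sizes.

## 1 Introduction

Graph-based clustering is usually justified by a geometric picture. Each sample has neighbors much closer than the gap between clusters, so edges stay inside clusters and a random walk is trapped where it starts. Green, Balakrishnan and Tibshirani [9] made this picture rigorous for PPR. They showed that it recovers well-conditioned density clusters of thickness $\sigma$ from a neighborhood graph of radius $r\le\sigma/(2d)$.

In high dimension the picture requires an enormous sample. If the cluster is a ball of radius $\sqrt d$ and $\sigma\le\sqrt d$, two of its points are adjacent with probability at most $(2d)^{-d}$. At any subexponential sample size, all pairwise distances are close to $\sqrt{2d}$. The authors of [9] also point out that PPR has no optimality guarantee as a clustering method.

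We ask which clusters PPR can find when no two samples are close, and whether another method could use fewer samples. Our answer measures separation by the amount of Gaussian noise that a cluster can absorb and remain recognizable. Under the conditions in the abstract, and for $\log d\lesssim\log n\lesssim d$, PPR finds clusters that survive noise of variance about
$$h^2=\sqrt{d/\log n}$$
per coordinate. In the worst case, no method improves this variance by more than a constant factor.

## 2 Background and related work

Throughout, $c,C,C_i$ are positive universal constants, and $N$ is a standard Gaussian vector independent of everything else.

### 2.1 PPR on a balanced kernel graph

Let $X_1,\dots,X_n\in\mathbb R^d$, with $n\ge3$, and let $k(x,y)=\exp(-|x-y|^2/2h^2)$. There are unique positive numbers $\hat a_i$ such that the matrix
$$W_{ij}=\frac{\hat a_i\hat a_j\,k(X_i,X_j)}{n-1}\quad(i\ne j),\qquad W_{ii}=0, \tag{1}$$
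has all row sums equal to one [13]. We call $W$ the *balanced kernel graph*. The PPR vector with seed $v$ and teleportation parameter $\alpha$ solves
$$p_v=\alpha e_v+(1-\alpha)p_vW. \tag{2}$$
Using a lazy walk would only reparametrize $\alpha$. All degrees equal one, so the sweep cuts are $S_{\beta,v}=\{u:p_v(u)>\beta\}$.

**Algorithm 1.** *Input:* data, bandwidth $h$, parameter $\alpha$, seed $v$, sweep range $I$.

1. Form $W$ as in (1).
2. Compute $p_v$ as in (2).
3. Return a sweep cut $\widehat C=S_{\beta,v}$, $\beta\in I$, of least normalized cut.

This is the algorithm of [9] with a different graph. Section 5.3 explains the change.

### 2.2 Estimation of clusters

Let $P=\sum_{\ell=1}^m w_\ell P_\ell$. The pairs $(X_i,\ell_i)$ are independent, with $\Pr(\ell_i=\ell)=w_\ell$ and $X_i\sim P_{\ell_i}$. Labels are not observed. The target is $P_1$, its weight is $w=w_1$, and the empirical cluster is $\mathcal C[X]=\{i:\ell_i=1\}$. For a density cluster, $P_1$ is $P$ conditioned on that cluster. We also allow components to overlap.

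**Definition 1.** The *risk* of an estimator $\widehat C$ seeded at $v=1$ is
$$\Delta(\widehat C)=\mathbb E\left[\frac{|\widehat C\,\triangle\,\mathcal C[X]|}{wn}\ \middle|\ \ell_1=1\right].$$

Returning the empty set has risk about one.

### 2.3 Related work

We use the principle, developed by Andersen, Chung and Lang [1] and Zhu, Lattanzi and Mirrokni [19] and applied in [9], that PPR succeeds when normalized cut times mixing time is small. Our contribution is to control both quantities on a sample that is nowhere dense at the scale of the kernel.

Schiebinger, Wainwright and Yu [17] and García Trillos, Hoffmann and Hosseini [7] study spectral embeddings of nonparametric mixtures with indivisible, weakly overlapping components. Our assumptions are of this type. The bounds in [17] depend on a lower bound for the kernelized density, which is $e^{-\Omega(d/h^2)}$ for $h\ge1$ and a ball of radius $\sqrt d$. Those in [7] require the sample to fill a manifold. Cluster tree estimation also has rates exponential in the dimension [4].

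Sharper results exist for neighborhood graphs of Gaussian mixtures; see Li and Schramm [14] and Fernandez and Zhu [5]. Biroli and Mézard [2] study kernel density estimates when $\log n$ is proportional to $d$.

Doubly stochastic normalization was advocated for clustering by Zass and Shashua [18]. Landa, Coifman and Kluger [13] and Landa and Cheng [12] showed that, with a zero diagonal, it corrects for high-dimensional noise added to a signal. We take the graph (1) from them.

The matrix $W$ is also an empirical entropic transport plan. General sample bounds for entropic transport carry a factor exponential in $\mathrm{diam}^2/h^2$, or at least exponential in $d$ [8, 15, 16]. For diameter of order $\sqrt d$ and $h\ge1$, Theorem 4 replaces the exponent $d/h^2$ by $d/h^4$ for subgaussian self-transport. The Hilbert space view of the symmetric scaling appears in Feydy et al. [6]. Truncating a likelihood ratio to find the required sample size is an idea of Chatterjee and Diaconis [3].

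To our knowledge, the inequality in Theorem 2 and the minimax rate in Corollary 1 are new.

### 2.4 Summary of results

1. Section 3 bounds the risk of Algorithm 1 once $\log n$ exceeds a constant multiple of an effective dimension, plus logarithmic terms.
2. Section 4 gives the ingredients. The main one holds for every compactly supported mixture: the population cut of the balanced graph is at most the Bayes error after noise.
3. Section 5 proves a matching lower bound for all estimators, and shows that the cut bound fails without balancing.

Proofs are in the appendix.

## 3 Main results

### 3.1 Preliminaries

Fix $h>0$. We make three assumptions.

**(A1) Light tails.** The support of $P$ has diameter at most $\rho$. Each $P_\ell$, with mean $\mu_\ell$, satisfies $\int e^{\langle\theta,x-\mu_\ell\rangle}dP_\ell\le e^{\theta^\top\Sigma_\ell\theta/2}$ for all $\theta$, for some $\Sigma_\ell\succeq0$.

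**(A2) Separation in noise.** For some Borel set $A$,
$$\Pr\big(\mathbf 1\{X+hN\in A\}\ne\mathbf 1\{\ell=1\}\big)\le\varepsilon w .$$

**(A3) Connected target.** $\operatorname{Var}_{P_1}(f)\le C_P\int|\nabla f|^2dP_1$ for all smooth $f$.

The set $A$ is unknown and may be arbitrarily complicated. The other components need not be connected or separated from one another. Assumption (A3) holds for the clusters of [9]: for an $L$-Lipschitz, measure-preserving image of a convex body of diameter $\rho_0$, one may take $C_P$ to be $L^2\rho_0^2$ times the ratio of the density bounds.

#### 3.1.1 Condition number

Define
$$H=\max_\ell\log\det\left(I+\frac{\Sigma_\ell^2}{h^4}\right),\qquad \Lambda=\frac{C_P\rho^2}{h^4},\qquad B=1+\frac{\rho^2}{h^2}.$$
We call $H$ the *effective dimension*. Fix any
$$D\ge C_1\left(H+\log\frac{2mB(1+\Lambda)}{w}\right), \tag{3}$$
where $C_1$ is sufficiently large.

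**Definition 2.** Put $\tau=\lceil3(1+\Lambda)D\rceil$. The *condition number* of the target is $\kappa=\varepsilon\tau$.

Here $\varepsilon$ will bound the normalized cut and $\tau$ the mixing time.

#### 3.1.2 Well-initialized algorithm

**Definition 3.** Algorithm 1 is *well-initialized* if it uses the bandwidth $h$, and
$$\frac1{10\tau}\le\alpha\le\frac1{9\tau},\qquad I\subseteq\left[\frac1{4wn},\frac1{2wn}\right].$$

### 3.2 Cluster recovery in symmetric set difference

**Theorem 1.** *Assume (A1)–(A3) and (3), and let Algorithm 1 be well-initialized. If $n\ge e^D$, then*
$$\Delta(\widehat C)\le C_2\kappa+e^{-D/200}.$$
*The bound holds for every rule that chooses the sweep level from $I$.*

*Remark 1.* If (A2) holds at $h$, it holds at every smaller noise level. The bandwidth can therefore be chosen as small as (3) and the sample size allow, without knowing the largest noise level that the target survives.

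### 3.3 Examples

Let every $\Sigma_\ell=I$, and let $\rho,C_P,m,1/w,1/h$ be bounded by fixed powers of $d$. If the classification error in (A2) is at most a sufficiently high inverse power of $d$, Theorem 1 gives vanishing risk with
$$\log n=O\big(d\log(1+h^{-4})+\log d\big). \tag{4}$$
In this subsection, constants may depend on those powers.

**Separated supports.** Suppose the target's support is at distance $\sigma$ from the others. Take $A$ to be its open $\sigma/2$-neighborhood and $h=\sigma/(4\sqrt d)$. The error is at most $e^{-d/2}$, and (4) gives the classical order $\log n=O(d\log(2+\sqrt d/\sigma))$.

**Convex clusters.** If the supports are also convex, take $A$ to be an intersection of separating half-spaces. The error is at most $me^{-\sigma^2/8h^2}$, so $h^2=\sigma^2/(C\log d)$ suffices, and
$$\log n=O\big(d\,\sigma^{-4}\log^2d+\log d\big).$$
This is subexponential once $\sigma\gg\sqrt{\log d}$, even when samples are a distance of order $\sqrt d$ apart.

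**Concentric spheres.** Take the uniform laws on spheres of radii $\sqrt d$ and $\sqrt d/2$. Thresholding $|X+hN|^2$ works at $h^4=d/(C\log d)$, by chi-squared concentration. Polynomially many samples suffice.

**Higher-order differences.** Take two product laws, in an unknown common orthonormal basis, whose coordinate laws are fixed distributions on $[-1,1]$. Suppose that their $j$th moments differ, where $j\ge2$, and that the target's coordinate law satisfies a Poincaré inequality. For $Y=X+hN$, the Hermite statistic $\sum_i h^j\mathrm{He}_j(Y_i/h)$ is unbiased for $\sum_iX_i^j$. For $h\ge1$, its fluctuations are $O(h^j\sqrt d)$ in every fixed $L^p$. Taking $h^{2j}=d^{1-\gamma}$, for fixed $\gamma\in(0,1)$, gives $\log n=O(d^{1-2/j+\gamma})$, even if all lower moments agree.

## 4 Analysis overview

Since $P$ has compact support, there is a positive continuous function $a$ with
$$a(x)\int k(x,y)a(y)\,dP(y)=1 \tag{5}$$
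on the support [6, 11]. Equation (5) extends $a$ smoothly to $\mathbb R^d$. Put $q(x,y)=a(x)a(y)k(x,y)$. Let $K$ be the Markov operator on $L^2(P)$ with kernel $q$, and let $q_t$ be the kernel of $K^t$.

### 4.1 Upper bound on normalized cut

The probability that one population step leaves the target is
$$\Phi=1-w\iint q\,dP_1dP_1 .$$
There is no explicit formula for $a$, but none is needed to bound $\Phi$.

**Theorem 2.** *For every compactly supported $P$, every $h>0$ and every $f\in L^2(P)$,*
$$\langle f,Kf\rangle\ \ge\ \mathbb E\Big[\mathbb E\big[f(X)\mid X+hN\big]^2\Big]. \tag{6}$$
*In particular, (A2) implies $\Phi\le\varepsilon$.*

The right side belongs to the walk that adds noise and then samples from the exact posterior. Thus the balanced walk has no larger Dirichlet form than this Bayesian walk.

### 4.2 Upper bound on mixing time

After $\tau$ steps, the walk has covered almost all of the target.

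**Theorem 3.** *Under (A1)–(A3) and (3),*
$$\iint\left(\frac45-wq_\tau\right)_+dP_1dP_1\le C\left(\kappa+\frac{e^{-D/50}}{w}\right).$$

### 4.3 From the population to the sample

For an $n\times n$ matrix $F$, write $\|F\|_{\rm av}=n^{-1}\sum_{i,j}|F_{ij}|$. For a kernel $f$, let $[f]$ have entries $f(X_i,X_j)/(n-1)$ off the diagonal and zero on it.

**Theorem 4.** *Assume only (A1). If $D\ge C_1(H+\log 2m)$ and $n\ge e^D$, then for all integers $t\ge1$,*
$$\mathbb E\big\|W^t-[q_t]\big\|_{\rm av}\le10\,t\sqrt B\,e^{-D/100}.$$

*Remark 2.* The fourth power of $h$ has a simple heuristic explanation. Write $k(x,y)=e^{-|x|^2/2h^2}e^{\langle x,y\rangle/h^2}e^{-|y|^2/2h^2}$. Balancing removes the outer factors, whose logarithms have size $d/h^2$. For independent isotropic points, the logarithm of the middle factor has variance $d/h^4$.

## 5 Negative results

Let $\mathcal P(d,h)$ consist of the equal mixtures of two components that satisfy (A1)–(A3), with either component as target, for
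$$\Sigma_1=\Sigma_2=I,\qquad\rho=d,\qquad C_P=d^2,\qquad\varepsilon=d^{-10}.$$
For this class, $H=d\log(1+h^{-4})$. We consider
$$d\ge d_0,\qquad \frac1d\le h\le\left(\frac{d}{C_3\log d}\right)^{1/4}, \tag{7}$$
where $d_0$ and $C_3$ are sufficiently large universal constants.

### 5.1 Lower bound on symmetric set difference

**Theorem 5.** *Assume (7) and $20\le n\le e^{cH}$. Every estimator has risk at least $0.9$ at some $P\in\mathcal P(d,h)$. The distribution can be chosen so that its two clusters are the connected components of its support.*

### 5.2 Comparison with the upper bound

Let $n^*(d,h)$ be the least $n\ge20$ at which some estimator has risk at most $0.1$ throughout $\mathcal P(d,h)$.

**Corollary 1.** *Under (7),*
$$c\,d\log(1+h^{-4})\le\log n^*(d,h)\le C\,d\log(1+h^{-4}),$$
*and Algorithm 1 attains the upper bound.*

For $h\ge1$ in this range, the sample complexity is $\exp(\Theta(d/h^4))$.

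### 5.3 The role of balancing

In high dimension, the points of one cluster can all be closer to another cluster than to their own [10]. This defeats the cut bound for unbalanced graphs.

**Proposition 1.** *Take the equal mixture of the two spheres in Section 3.3, with the outer sphere as target, and let $d\le n\le e^{d/800}$. With probability tending to one as $d\to\infty$, the following holds. In every loopless graph whose weights are a nonincreasing function of distance, $\mathcal C[X]$ has zero volume or normalized cut at least $1/3$.*

This covers neighborhood graphs of every radius and Gaussian kernels of every bandwidth. It rules out guarantees based on a small cut for those graphs, on a distribution where Algorithm 1 needs polynomially many samples.

## 6 Discussion

Our optimality statement is worst-case and holds up to a constant in $\log n$. Smaller classes, such as Gaussian mixtures, can be easier. We bound the fraction of misclassified points, and do not prove the exact separation also studied in [9]. Balancing the graph is a global computation. Finally, Theorem 1 is informative only when $\varepsilon\ll1/\tau$. We do not know whether a constant noisy classification error suffices when $C_P$ is bounded.

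## Appendix A. Proofs

In A.1–A.5 we rescale so that $h=1$. We write $\chi=\mathbf 1\{\ell=1\}$ and
$$M=e^{D/5},\qquad\delta=e^{-D/50},\qquad\bar q=\min(q,M).$$

### A.1 Proof of Theorem 2

Put $Y=X+N$ and $\tilde a(x)=a(x)e^{-|x|^2/2}$, so that $q(x,y)=\tilde a(x)\tilde a(y)e^{\langle x,y\rangle}$. Consider a finite sum
$$T(y)=\sum_jc_j\,e^{\langle\xi_j,y\rangle-|\xi_j|^2/2}.$$
Gaussian integration gives
$$\mathbb E\,T(x+N)=\sum_jc_je^{\langle\xi_j,x\rangle},$$
$$\mathbb E\,T(x+N)T(y+N)=\sum_{i,j}c_ic_j\,e^{\langle\xi_i,x\rangle+\langle\xi_j,y\rangle+\langle\xi_i,\xi_j\rangle}.$$

The variables $G_x=e^{\langle x,N\rangle-|x|^2/2}$ satisfy $\mathbb E\,G_xG_y=e^{\langle x,y\rangle}$. Define
$$U=\int f(x)\tilde a(x)G_x\,dP(x),\qquad V=\sum_jc_j\int\tilde a(y)G_{y+\xi_j}\,dP(y).$$
Then $\mathbb EU^2=\langle f,Kf\rangle$. By (5),
$$\mathbb E\,UV=\sum_jc_j\iint f(x)e^{\langle\xi_j,x\rangle}q(x,y)\,dP(y)dP(x)=\mathbb E\,f(X)T(Y).$$
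Both marginals of $q\,dP\,dP$ equal $P$, so Cauchy–Schwarz gives
$$\mathbb EV^2=\iint q(x,y)\,\mathbb E\big[T(x+N)T(y+N)\big]\,dP(x)dP(y)\le\mathbb E\,T(Y)^2 .$$
Hence $(\mathbb Ef(X)T(Y))^2\le\langle f,Kf\rangle\,\mathbb ET(Y)^2$.

The functions $T$ are dense in $L^2$ of the law of $Y$. Indeed, a function orthogonal to all of them defines a signed measure whose Laplace transform vanishes everywhere. Taking the supremum over $T$ proves (6).

Now take $f(x)=\mathbb E[\chi\mid X=x]$, so that $f\,dP=w\,dP_1$. Then
$$w\Phi=w-\langle f,Kf\rangle\le\mathbb E\big(\chi-\mathbb E[\chi\mid Y]\big)^2\le\mathbb E\big(\chi-\mathbf 1_A(Y)\big)^2\le\varepsilon w.\qquad\square$$

### A.2 The size of the population kernel

**Lemma 1.** *Under (A1), if $D\ge C_1(H+\log2m)$, then $\iint(q-\bar q)\,dP\,dP\le\delta$.*

*Proof.* We compare $a$ with an explicit Gaussian scaling.

**Step 1.** The kernel $k$ is positive semidefinite, $k(z,z)=1$, and $\iint q\,dP\,dP=1$. Cauchy–Schwarz therefore gives
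$$\int k(z,x)a(x)\,dP(x)\le1\qquad\text{for all }z\in\mathbb R^d. \tag{A.1}$$
Let $\Gamma_\ell$ equal $16\Sigma_\ell$ on the eigenspaces of $\Sigma_\ell$ with eigenvalue above $1/8$, and zero on the others. Put
$$\psi_\ell(x)=\mathbb E\,k(x,\mu_\ell+\Gamma_\ell^{1/2}N)=\frac{\exp\big(-\frac12(x-\mu_\ell)^\top(I+\Gamma_\ell)^{-1}(x-\mu_\ell)\big)}{\det(I+\Gamma_\ell)^{1/2}}.$$
By (A.1), $\int a\psi_\ell\,dP\le1$ for each $\ell$. For a random labeled point $(X,\ell)$, the variable $b=a(X)\psi_\ell(X)$ thus has mean at most $m$. For two independent labeled points,
$$q(X,X')=b\,b'\,Q,\qquad Q=\frac{k(X,X')}{\psi_\ell(X)\psi_{\ell'}(X')}.$$

**Step 2.** We show that $\mathbb EQ^2\le e^{CH}$. The kernel $Q^2$ is positive semidefinite on labeled points. By Cauchy–Schwarz, it suffices to bound its mean when both points come from the same component.

Fix that component, center it, and drop its index. Write $x=x_++x_-$ for the parts corresponding to eigenvalues above $1/8$ and at most $1/8$, and let $u(x)=x_+^\top\Sigma^{-1}x_+$. Then
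$$Q\le\det(I+\Gamma)\exp\left(\langle X_-,X'_-\rangle+\frac{u(X)+u(X')}{32}\right),$$
and consequently
$$\mathbb EQ^2\le\det(I+\Gamma)^2\,\big(\mathbb Ee^{4\langle X_-,X_-'\rangle}\big)^{1/2}\,\mathbb Ee^{u(X)/8}.$$
For $F\succeq0$ with $F^{1/2}\Sigma F^{1/2}\prec I$, (A1) gives
$$\mathbb Ee^{X^\top FX/2}=\mathbb Ee^{\langle F^{1/2}N,X\rangle}\le\det(I-F\Sigma)^{-1/2}.$$
It also gives $\mathbb Ee^{4\langle X_-,X_-'\rangle}\le\mathbb Ee^{8X_-^\top\Sigma X_-}$. Summing over the eigenvalues $s$ of $\Sigma$, we obtain
$$\log\mathbb EQ^2\le\sum_{s>1/8}\Big(2\log(1+16s)+\tfrac12\log\tfrac43\Big)-\frac14\sum_{s\le1/8}\log(1-16s^2).$$
Each eigenvalue contributes at most $C\log(1+s^2)$, as required.

**Step 3.** Let $T=e^{D/40}$. Split according to whether $\max(b,b')>T$, and use (5):
$$\mathbb E\,q\,\mathbf 1\{q>M\}\le\frac{2m}T+\frac{T^4\,\mathbb EQ^2}{M}\le2me^{-D/40}+e^{CH-D/10}.$$
This is at most $\delta$ when $C_1$ is large. $\square$

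### A.3 Proof of Theorem 3

All norms here refer to $P_1$. Let $K_1$ and $\bar K_1$ be the operators on $L^2(P_1)$ with kernels $wq$ and $w\bar q$. Both are symmetric and sub-Markov, hence contractions. The operator $K_1$ is compact and positive semidefinite, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. By Theorem 2, $\lambda_1\ge\langle1,K_11\rangle\ge1-\varepsilon$.

**Step 1: the spectral gap.** Let $\mathbb E_x$ denote expectation over $(X,\ell)$ reweighted by $q(x,X)$. By (5), this is a probability law for every $x\in\mathbb R^d$, and these laws form an exponential family with natural parameter $x$. The function $F(x)=K_1f(x)=\mathbb E_x[\chi f(X)]$ therefore has gradient $\operatorname{Cov}_x(\chi f(X),X)$. It follows that
$$|\nabla F|^2\le\rho^2\big(K_1(f^2)-F^2\big).$$
By (A3),
$$\operatorname{Var}_{P_1}(K_1f)\le\Lambda\big(\|f\|^2-\|K_1f\|^2\big).$$
If $\lambda_2>0$, choose a unit vector $f$ in the span of the first two eigenfunctions such that $K_1f$ has mean zero. We find $\lambda_2^2\le\|K_1f\|^2\le\Lambda/(1+\Lambda)$. Hence
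$$\lambda_2\le1-\gamma,\qquad\gamma=\frac1{2(1+\Lambda)}.$$

**Step 2: the first eigenfunction.** Let $\varphi$ be a unit first eigenfunction with $\langle\varphi,1\rangle\ge0$. Since
$$\varepsilon\ge\langle1,(I-K_1)1\rangle\ge\gamma\big(1-\langle\varphi,1\rangle^2\big),$$
we have $\|\varphi-1\|^2\le2\varepsilon/\gamma\le2\kappa$.

The function $1-\bar K_11$ takes values in $[0,1]$. By Lemma 1, its mean is at most $\varepsilon+\delta/w$. Therefore
$$\|\bar K_1\varphi-1\|\le\sqrt{2\kappa}+\sqrt{\varepsilon+\delta/w}.$$

**Step 3: the kernel at time $\tau$.** Let $g$ be the kernel of $\bar K_1K_1^{\tau-1}$. It counts only paths that stay in the target, so $wq_\tau\ge g$.

We have $\|\bar K_1\|_{\rm HS}^2\le\iint\bar q^2dP\,dP\le M$ and $\gamma(\tau-1)\ge D$. Thus $g$ is within $\sqrt M e^{-D}\le\sqrt\delta$ of $\lambda_1^{\tau-1}(\bar K_1\varphi)\otimes\varphi$ in $L^2(P_1\otimes P_1)$. Also $1-\lambda_1^{\tau-1}\le\min(1,\kappa)\le\sqrt\kappa$. Step 2 now gives
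$$\|g-1\|^2\le C(\kappa+\delta/w).$$
The inequality $(4/5-z)_+\le\frac54(1-z)^2$ completes the proof. $\square$

### A.4 Proof of Theorem 4

Since $n\ge e^D$ and $D$ is large, $M^2/\sqrt{n-1}\le\delta$.

**Step 1: crude bounds on the scalings.** On the support, $e^{-\rho^2/2}\le k\le1$. By (A.1) and (5), $a\ge1$. Using (5) again gives $a\le e^{\rho^2/2}$ there.

Deleting row and column $i$ from $W$ leaves total weight $n-2$. Hence the average of $\hat a_j$ over $j\ne i$ is at least $\sqrt{(n-2)/(n-1)}\ge2^{-1/2}$. The equation for row $i$ then gives $\hat a_i\le\sqrt2e^{\rho^2/2}$. Since this holds for every index, the same equation gives $\hat a_i\ge e^{-\rho^2/2}/\sqrt2$. Therefore
$$s_i=\log\big(\hat a_i/a(X_i)\big)\quad\text{satisfies}\quad|s_i|\le B.$$

**Step 2: one step of the walk.** Put $V=[q]$, with row sums $r_i$. Given $X_i$, the sum $r_i$ is an average of independent variables with mean one. Splitting $q=\bar q+(q-\bar q)$ and using Lemma 1,
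$$\mathbb E|r_i-1|\le\sqrt{M/(n-1)}+2\delta\le3\delta .$$
Since $W_{ij}=V_{ij}e^{s_i+s_j}$,
$$\sum_{i\ne j}(W_{ij}-V_{ij})\log\frac{W_{ij}}{V_{ij}}=2\sum_is_i(1-r_i)\le2B\sum_i|1-r_i|.$$
The inequality $(x-y)\log(x/y)\ge2(x-y)^2/(x+y)$ and Cauchy–Schwarz imply
$$\|W-V\|_{\rm av}^2\le\Big(1+\frac1n\sum_ir_i\Big)\cdot\frac Bn\sum_i|1-r_i|.$$
Taking square roots and expectations gives $\mathbb E\|W-V\|_{\rm av}\le\sqrt{6B\delta}$. Hence
$$\mathbb E\|W-[\bar q]\|_{\rm av}\le4\sqrt{B\delta}. \tag{A.2}$$

**Step 3: many steps.** Let $f_t$ be the $t$-fold iterate of the kernel $\bar q$ with respect to $P$. Then $0\le f_t\le M$ and $\int f_t(x,\cdot)\,dP\le1$. Write
$$W^{t+1}-[f_{t+1}]=W\big(W^t-[f_t]\big)+\big(W-[\bar q]\big)[f_t]+\big([\bar q][f_t]-[f_{t+1}]\big).$$
Multiplication by $W$ does not increase $\|\cdot\|_{\rm av}$, which handles the first term.

For the second term, the positive part of the excess over one of any row sum of $[f_t]$ has mean at most $M/\sqrt{n-1}$. The absolute column sums of $W-[\bar q]$ are at most $1+M$. By (A.2), this term has expected norm at most $4\sqrt{B\delta}+2\delta$.

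For the third term, fix $i\ne j$ and condition on $X_i,X_j$. The $n-2$ variables $\bar q(X_i,X_l)f_t(X_l,X_j)$ are independent, lie in $[0,M^2]$, and have mean $f_{t+1}(X_i,X_j)$. The off-diagonal entries therefore contribute at most $2M^2/\sqrt{n-1}$ to the expected norm. The diagonal contributes at most $M^2/(n-1)$. The total is at most $3\delta$.

By induction, $\mathbb E\|W^t-[f_t]\|_{\rm av}\le9t\sqrt{B\delta}$. Finally, replacing $q$ by $\bar q$ one step at a time gives $\iint|q_t-f_t|\,dP\,dP\le t\delta$. $\square$

### A.5 Proof of Theorem 1

Write $\mathcal C=\mathcal C[X]$ and $\eta=10\sqrt Be^{-D/100}$. The matrix
$$R=\alpha\sum_{t\ge0}(1-\alpha)^tW^t$$
is symmetric and doubly stochastic, and its rows are the PPR vectors.

**Step 1: mass outside the cluster.** Let $\zeta_v=\sum_{u\notin\mathcal C}R_{vu}$ and $\phi=n^{-1}\sum_{i\in\mathcal C,j\notin\mathcal C}W_{ij}$. A walk started uniformly crosses from $\mathcal C$ to its complement with probability $\phi$ at each step. A union bound gives $n^{-1}\sum_{v\in\mathcal C}\zeta_v\le\phi/\alpha$.

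By Theorems 2 and 4, $\mathbb E\phi\le\varepsilon w+\eta$. Hence $Z=(wn)^{-1}\sum_{v\in\mathcal C}\zeta_v$ satisfies
$$\mathbb EZ\le10\kappa+10\tau\eta/w. \tag{A.3}$$

**Step 2: mass inside the cluster.** Let $J$ equal $1/(wn)$ on $\mathcal C\times\mathcal C$ and zero elsewhere. Put $F=(\frac45J-W^\tau)_+$, entrywise. Replace $W^\tau$ by $[q_\tau]$ using Theorem 4, and apply Theorem 3 off the diagonal. This gives
$$\mathbb E\|F\|_{\rm av}\le\tau\eta+C(w\kappa+\delta)+1/n, \tag{A.4}$$
where $1/n$ accounts for the diagonal of $J$.

Entrywise, $R\ge(1-\alpha)^\tau W^\tau R$, and $(1-\alpha)^\tau\ge8/9$. For $v,u\in\mathcal C$, we have $(JR)_{vu}=(1-\zeta_u)/(wn)$. Therefore
$$R_{vu}\ge\frac{0.7-\zeta_u}{wn}-(FR)_{vu}. \tag{A.5}$$

**Step 3: sweep cuts.** For $v\in\mathcal C$ and every $\beta\in[1/(4wn),1/(2wn)]$, Markov's inequality and (A.5) give
$$\frac{|S_{\beta,v}\setminus\mathcal C|}{wn}\le4\zeta_v,\qquad\frac{|\mathcal C\setminus S_{\beta,v}|}{wn}\le5Z+5\sum_u(FR)_{vu}.$$
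By exchangeability, the risk is at most the expectation of
$$\frac1{wn}\sum_{v\in\mathcal C}\max_\beta\frac{|S_{\beta,v}\triangle\mathcal C|}{wn}.$$
If $|\mathcal C|\le2wn$, this is at most $14Z+5\|F\|_{\rm av}/w$. It is always at most $w^{-2}$, and $\Pr(|\mathcal C|>2wn)\le1/(wn)$. From (A.3) and (A.4),
$$\Delta(\widehat C)\le C\kappa+C\tau\eta/w^3.$$
Since $\tau\le4(1+\Lambda)D$, condition (3) makes the last term at most $e^{-D/200}$. $\square$

### A.6 Proof of Theorem 5

We build each cluster from many randomly rotated spheres, joined by continuous rotations. Put $p=\lfloor d/4\rfloor$ and work in $\mathbb R^{4p}\subseteq\mathbb R^d$, ignoring the remaining coordinates. Let $L$ be an integer, chosen in Step 2.

For each cluster independently, draw independent Haar rotations $O_1,\dots,O_L\in SO(4p)$. Let $A_{ij}$ be a measurably chosen skew-symmetric logarithm of $O_i^\top O_j$, of operator norm at most $\pi$. Put
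$$O_{ij}(t)=O_ie^{tA_{ij}},\qquad 0\le t\le1.$$
Since $O_i$ is independent of $A_{ij}$, each $O_{ij}(t)$ is Haar distributed.

The cluster is the law of $O_{ij}(t)\omega$, where $i,j,t,\omega$ are independent and uniform on $\{1,\dots,L\}$, $\{1,\dots,L\}$, $[0,1]$ and the sphere of radius $\sqrt p$ in $\mathbb R^p\times\{0\}$, respectively.

**Step 1: tails and connectivity.** The sphere is centered and 1-subgaussian, so (A1) holds with $\Sigma=I$ and diameter at most $\sqrt d$. Its Poincaré constant is $p/(p-1)\le2$.

For smooth $f$, let $F_{ij}(t)=\mathbb E_\omega f(O_{ij}(t)\omega)$. Then
$$|F_{ij}'(t)|^2\le\pi^2p\,\mathbb E_\omega|\nabla f(O_{ij}(t)\omega)|^2.$$
Two independent triples $(i,j,t)$ and $(i',j',t')$ are joined along the paths indexed by $(i,j)$, $(i,i')$ and $(i',j')$. Each of these index pairs is uniform. Cauchy–Schwarz gives
$$\operatorname{Var}\big(F_{ij}(t)\big)\le\frac92\,\mathbb E\int_0^1|F_{ij}'|^2.$$
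By the law of total variance, the cluster has Poincaré constant at most $2+\frac92\pi^2p\le12d$. Thus (A3) holds.

Each support is connected, and the two are almost surely disjoint. To see the latter, note that the set swept out by one path is covered by $O(r^{-p})$ balls of radius $r$. An independent Haar rotation makes two such sets meet with probability $O(r^{-2p}r^{4p-1})$, which tends to zero with $r$.

**Step 2: separation in noise.** Put $s=h^{-2}$ and $r=1+s/4$. Say that $y$ *fits* a rotation $O$ if $O^\top y=(y_1,y_2)\in\mathbb R^p\times\mathbb R^{3p}$ satisfies $3|y_1|^2\ge r|y_2|^2$. Let $A$ be the set of points that fit some $O_{ij}(t)$ of the first cluster with $t\in d^{-14}\mathbb Z\cap[0,1]$.

Consider a noisy point from the first cluster. Rounding its parameter $t$ to this grid changes its law in total variation by at most $\pi\sqrt p\,d^{-14}/h\le d^{-12}$. After rounding, and in its own frame, the point is $h(\sqrt s\,\omega+N_1,N_2)$.

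Let $\gamma=\min(s,1)/16$. Outside an event of probability $6e^{-cd\min(1,s^2)}$,
$$|2\sqrt s\langle\omega,N_1\rangle|\le sp/4,\qquad|N_1|^2\ge(1-\gamma)p,\qquad|N_2|^2\le3(1+\gamma)p .$$
The point then fits its rotation, because $1+3s/4-\gamma\ge(1+s/4)(1+\gamma)$. By (7), the probability of missing $A$ is at most $2d^{-12}$.

A noisy point from the second cluster is independent of the first cluster's rotations. It fits a given one with probability
$$\Pr\big(3\chi^2_p\ge r\chi^2_{3p}\big)\le(1-2\lambda)^{-p/2}(1+2\lambda r/3)^{-3p/2},$$
where the chi-squared variables are independent and $0<\lambda<1/2$. Taking $2\lambda=3(r-1)/(4r)$ gives the bound $e^{-p\psi(r)/2}$, with
$$\psi(r)=4\log\frac{r+3}4-\log r .$$
This function is positive for $r>1$. It is asymptotic to $\frac38(r-1)^2$ at one and to $3\log r$ at infinity. Hence $p\psi(r)/2\ge c_0H$ for a universal $c_0>0$.

Choose $L=\lceil e^{c_0H/4}\rceil$. By a union bound and (7), a noisy point from the second cluster lies in $A$ with probability at most
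$$L^2(d^{14}+1)e^{-c_0H}\le d^{-12}.$$
These probabilities average over the rotations. By Markov's inequality, the random mixture belongs to $\mathcal P(d,h)$ with probability at least $0.99$.

**Step 3: the sample hides the labels.** The $n$ observations use $2n$ independent indices in $\{1,\dots,L\}$. These are all distinct with probability at least $1-2n^2/L$, which is at least $0.99$ if $n\le e^{c_0H/16}$.

Condition on distinct indices and on all labels, and average over the rotations. The observations are then independent and uniform on the sphere of radius $\sqrt p$ in $\mathbb R^{4p}$, whatever the labels. On this event, any estimator misclassifies each nonseed point with probability $1/2$, so its average loss is at least $(n-1)/n$.

The loss never exceeds two. Some mixture in $\mathcal P(d,h)$ with disjoint supports therefore has risk at least $0.99(1-1/n)-0.02\ge0.9$. $\square$

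### A.7 Proofs of Corollary 1 and Proposition 1

The lower bound in Corollary 1 is Theorem 5. For the upper bound, (7) gives $\log d\le H\le Cd\log d$, $\Lambda\le d^8$ and $B\le2d^4$. Thus $D=C'H$ satisfies (3) for a universal $C'$, and $\kappa\le C(\log d)/d$. At $n=\lceil e^D\rceil$, Theorem 1 gives risk at most $0.1$ for $d\ge d_0$. $\square$

For Proposition 1, with probability at least $1-n^2e^{-d/200}-e^{-n/18}$, all pairwise cosines lie in $[-1/10,1/10]$ and at least $n/3$ points lie on the inner sphere. Squared distances between outer points are then at least $1.8d$. Squared distances from outer to inner points are at most $1.35d$.

Every edge from an outer point to the inner sphere is therefore at least as heavy as every edge between outer points. At least a third of each outer point's degree leaves the cluster. $\square$
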